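\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Batched Lipschitz Narrowing Without Logarithmic Factors:\\
Minimax Regret and Sharp Batch Complexity\\
for Unknown Zooming Dimension}
\author{Claude}
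\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1.2cm}

\begin{abstract}
Feng's Count-Adaptive BLiN works without the zooming dimension $d_z$ and the
zooming constant $C_z$, but its regret bound exceeds the minimax rate by a
factor $(\log T)^{1/(d_z+2)}\log\log T$.  We remove this factor entirely.
Cubes are compared with an empirical quantile, and the quantile is audited
while refinement continues.  The new algorithm, Audited BLiN, has expected
regret $\cO_d(C_z^{1/(d_z+2)}T^{(d_z+1)/(d_z+2)})$ with neither parameter known.
It uses at most
\[
 \frac{\log\log T}{\log\frac{d+2}{d+1}}+\beta_d\log\log\log T
 +\cO_d(\log\log\log\log T)
\]
batches, where $\beta_d>0$ is explicit.  A lower bound for adaptive grids shows
that both coefficients are optimal.  The two bounds in fact agree to every order
in iterated logarithms.
\end{abstract}

\section{Setup and relation to earlier results}

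The model is that of \cite{feng2022blin,feng2026}.  The mean reward $\mu$ is
$1$-Lipschitz on $\A=[0,1]^d$ for $\|\cdot\|_\infty$, and rewards carry
independent standard Gaussian noise.  A policy makes $T$ plays $x_1,\dots,x_T$ in
batches.  The arms and the length of a batch may depend on earlier batches and on
a random seed.  Write $\Delta_x=\mu^\star-\mu(x)$, $R(T)=\sum_t\Delta_{x_t}$,
$S(r)=\{x:\Delta_x\le r\}$, and
\[
  N_r=\mathcal N\!\left(S(16r),\frac r2\right)\quad(0<r<1),\qquad N_1:=1.
\]
The packing number $N_r$ is at least the number of dyadic cubes of edge $r$
inside $S(16r)$, and at most the largest number of points of $S(16r)$ at mutual
distance at least $r$.  All dyadic cubes are closed.  For $z\in[0,d]$ and
$C\ge1$, let $\cM(z,C)$ be the class of instances with $N_r\le Cr^{-z}$ for all
$r$.  Every instance belongs to $\cM(d_z,C_z)$ and to $\cM(d,2^d)$.  We
abbreviate iterated natural logarithms by
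\[
  L_1=\log T,\qquad L_{k+1}=\log L_k .
\]

Theorem~1 of \cite{feng2026} gives, with high probability, regret
$\cO_d\bigl(L_2(C_zL_1)^{1/(d_z+2)}T^{(d_z+1)/(d_z+2)}\bigr)$ in $B_0+1$ batches,
where $B_0=\lceil L_2/\log\frac{d+2}{d+1}\rceil$.  For known $d_z$, Theorem~5 of
\cite{feng2022blin} has the same logarithmic factors and uses
$L_2/\log\frac{d+2}{d+1-d_z}+1$ batches.  The lower bound in Theorem~3 of
\cite{feng2022blin} forces $(1-o(1))L_2/\log(d_z+2)$ batches, which matches this
leading constant only if $d_z=d$.  Lyu and Huang \cite{lyu2026} determine the
regret under batch and memory constraints for the full Lipschitz class, up to
logarithmic factors.  Logarithms also appear in the sequential zooming bounds
\cite{ksu2019,bmss2011} and in their recent refinement by gap integrals
\cite{potfer2026}.  Bounds without logarithms are known for two arms in batches
\cite{perchet2016} and for finitely many arms played sequentially
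\cite{audibert2009}.  On a uniform grid, the latter gives the sequential
worst-case rate $T^{(d+1)/(d+2)}$; see \cite{bsy2011}.

Our batch counts involve the following constants.  For $k\ge1$ and $z\in[0,d]$,
let $a_k(z)$ be the root in $(0,1)$ of
\begin{equation}
  (d+2)a^k=(d-z)a^{k-1}+1,
  \label{eq:root}
\end{equation}
and put
\[
  \kappa_k(z):=\frac1{\log(1/a_k(z))},\qquad
  \cB_p(z):=\sum_{k=1}^p\kappa_k(z)\,(L_{k+1}-L_{k+2}).
\]
Dividing \eqref{eq:root} by $a^k$ shows that the root is unique and strictly
increasing in $k$.  We have $a_1(z)=\frac{d+1-z}{d+2}$, so that
$B_0=\lceil\kappa_1(0)L_2\rceil$.  Also $a_k(z)^k\le\frac{d+1}{d+2}$, whence
$\kappa_k(z)\le k(d+2)$.

The algorithm keeps the narrowing scheme of \cite{feng2022blin} and the idea of
\cite{feng2026} that survivor counts should determine edge lengths.  It replaces
the largest empirical mean by a high quantile, which avoids a union bound over
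all cubes.  The quantile can be far too low only when the optimum lies in one of
the few cubes ranked above it.  An audit of those cubes detects this.  The audit
is a tournament adapted from median elimination \cite{evendar2006} and the
few-round elimination of Agarwal et al.\ \cite{agarwal2017}.  Refinement
continues during the audit, with batch lengths set by an older state that has
already been checked.  This delay is the origin of \eqref{eq:root}.

There are two optional inputs: a confidence level $H\ge1$, and the smallest
dimension $\zeta\in[0,d]$ for which the optimal rate is requested.  The defaults
$H=1$ and $\zeta=0$ assume nothing about the instance.  Define
\[
  h_*=100(d+2),\qquad h_1=\log_2T,\qquad h_{k+1}=8\log_2h_k+d+2,
\]
and let $k_*+1$ be the first index with $h_k<h_*$.  For $k\le k_*$,
\begin{equation}
  h_{k+1}\le h_k/2,\qquad h_k\le2^{h_{k+1}/8},\qquad
  \sum_{i\le k_*}\frac1{h_i}\le\frac1{150}.
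  \label{eq:h}
\end{equation}
The run is divided into phases $k=1,\dots,k_*$, each made of stages.  The state
after stage $m$ is a family $\A_m^+$ of $K_m$ dyadic cubes of edge $r_m$.  To it
we attach
\[
  \wh\rho_m:=\max_{i\le m}\left(\frac{HK_ir_i^{\zeta}}T\right)^{1/(\zeta+2)},
  \qquad
  y_m:=\log_2\frac{r_m}{\wh\rho_m}.
\]

\begin{algorithm}[H]
\caption{Audited Batched Lipschitz Narrowing (Audited BLiN)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $d$ and $T$; optionally $H$ and $\zeta$.
\STATE Set $m=0$, $r_0=1$, and $\A_0^+=\{\A\}$.
\FOR{$k=1,\ldots,k_*$}
  \STATE Set $h=h_k$, $\lambda=\min\{k,\lfloor h\rfloor\}$, and $m_0=m$.
  \WHILE{$y_m>h_{k+1}$}
    \STATE Increase $m$ by one.  Set $j=\max\{m_0,m-\lambda\}$ and wait until
    state $j$ is certified.
    \STATE Set $s=\bigl\lfloor\bigl((\zeta+2)y_{m-1}-y_j-7\log_2h\bigr)/(d+2)\bigr\rfloor$.
    \IF{$s\le0$}
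      \STATE (\emph{Idle stage.})  Set $r_m=r_{m-1}$ and $\A_m^+=\A_{m-1}^+$.
    \ELSE
      \STATE (\emph{Active stage.})  Cut the cubes of $\A_{m-1}^+$ into a family
      $\A_m$ of cubes of edge $r_m=2^{-s}r_{m-1}$.
      \STATE Play the center of each $Q\in\A_m$ exactly
      $n_m=\lceil Hh^3/r_m^2\rceil$ times; call the average $\wh\mu_m(Q)$.
      \STATE Rank the cubes by decreasing average.  The first
      $q_m=\lfloor2^{-h^2}|\A_m|\rfloor$ are the \emph{leaders}, and $\theta_m$
      is the average of the next one.
      \STATE Set $\A_m^+=\{Q\in\A_m:\wh\mu_m(Q)\ge\theta_m-3r_m\}$.  If
      $q_m\ge1$, launch an audit.
    \ENDIF
  \ENDWHILE
  \STATE Wait until state $m$ is certified.
\ENDFOR
\STATE \textbf{Cleanup:} in one last batch, cycle through the centers of the
$q_i+1$ highest-ranked cubes of the last active stage $i$.  If no stage was
active, play any arm.
\end{algorithmic}
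\end{algorithm}

The \emph{audit} of stage $m$ in phase $k$ is as follows.  Let $r'_m$ be the
largest power of two not exceeding $\wh\rho_{m-1}$.  Cut the leaders into cubes
of edge $r'_m$, let $P_{k-1}$ be the set of their centers, and put
$M=|P_{k-1}|$.  In rounds $i=k-1,k-2,\dots,1$, play each arm of $P_i$ exactly
$n'_i=\lceil Hh_i^5/(r'_m)^2\rceil$ times, and let $P_{i-1}$ consist of the
$\lceil2^{-h_i^2}M\rceil$ arms with the best averages in that round.  Stop after
the first round that leaves a single arm $\wh x_m$, and let $b_m$ be its average
in that round.  Stage $m$ is \emph{rejected} if $b_m>\theta_m+3r_m$.  In all
other cases, including stages without an audit, it is \emph{accepted}.

Batches are scheduled in slots, and a slot without plays is skipped.  Every
stage, idle or active, takes one slot.  In phase $k$ its audit runs during the
next $k-1$ slots, one round per slot, alongside other audits and later stages.
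The verdict is always read after exactly these $k-1$ slots, so verdicts arrive in
order.  Waiting means running slots that contain only audit rounds.  State $m$ is
\emph{certified} once stages $1,\dots,m$ have been accepted; state $0$ is
certified from the start.  When a stage $m$ is rejected, the algorithm abandons
all other work and plays $\wh x_m$ until time $T$ in one last batch.

\section{Regret and batch upper bounds}

\begin{theorem}[Adaptive regret without logarithmic factors]
\label{thm:upper}
Let $T\ge3$ and $c_d=2^{h_*+6}$.  For a $1$-Lipschitz instance, put
\[
  \rho:=\sup_{r\in\{1,\frac12,\frac14,\dots\}}
  \min\left\{r,\left(\frac{HN_rr^\zeta}T\right)^{1/(\zeta+2)}\right\}.
\]
Algorithm~\ref{alg:main} satisfies
\begin{equation}
  \E[R(T)]\le c_dT\rho
  \qquad\text{and}\qquad
  \Pr\bigl(R(T)>c_dT\rho\bigr)\le e^{-H}.
  \label{eq:main-rho}
\end{equation}
On $\cM(z,C)$ with $z\ge\zeta$ we have $\rho\le(HC/T)^{1/(z+2)}$.  In particular,
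with the default inputs, every instance satisfies
\begin{equation}
  \E[R(T)]\le c_d\,C_z^{1/(d_z+2)}\,T^{\frac{d_z+1}{d_z+2}}.
  \label{eq:main}
\end{equation}
For each fixed $p\ge1$ and all large $T$, every run uses at most
$\cB_p(\zeta)+\cO_{d,p}(L_{p+2})$ batches.
\end{theorem}

The constant $c_d=2^{\cO(d)}$ is large and has not been optimized.  The choice
$H=7\log T$ gives, up to this constant, the high-probability bound of
\cite{feng2026} without its factor $B_0+1$.

\begin{proof}
We begin with deterministic bounds on the numbers of stages, batches and plays.
We then collect the estimation errors in one random variable $Z$ and prove that
$R(T)=\cO_d(T(\rho+Z))$ on every run.  A self-bounding inequality for $\E Z$
completes the argument.  Whenever a stage $m$ is discussed, $k,h,\lambda,j,s$ have
the values used in that stage.

The bound on $\rho$ is immediate.  Put $\bar\rho=(HC/T)^{1/(z+2)}$.  If
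$r>\bar\rho$, then
$HN_rr^\zeta/T\le\bar\rho^{z+2}r^{\zeta-z}\le\bar\rho^{\zeta+2}$.  Thus every term
of the supremum is at most $\bar\rho$.

\paragraph{Delayed contraction and the number of batches.}
The sequence $y_m$ is nonincreasing.  Since $y_0\le h_1$, phase $k$ starts with
$y_{m_0}\le h_k$.  Every stage, idle or active, has $y_m\le y_{m-1}-s$.  With
$c=7\log_2h+d+2$, the definition of $s$ gives
$(d+2)y_m\le(d-\zeta)y_{m-1}+y_j+c$, and hence
\[
  (d+2)(y_m-c)\le(d-\zeta)(y_{m-1}-c)+(y_j-c).
\]
As $j\ge m-\lambda$, induction and \eqref{eq:root} yield
$y_{m_0+i}-c\le h\,a_\lambda(\zeta)^i$.  The phase ends once
$y_m-c\le\log_2h$.  Its number of stages $J_k$ therefore obeys
\begin{equation}
  J_k\le\kappa_\lambda(\zeta)\log\frac{h}{\log_2h}+1
  \le\lambda(d+2)\log h+1\le h^3 .
  \label{eq:stages}
\end{equation}

For fixed $k$ we have $h_k\asymp L_k$.  Thus, for $k\le p$ and large $T$,
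$\lambda=k$ and no waiting occurs between the stages of phase $k$.  That phase
takes at most
\[
  J_k+k-1\le\kappa_k(\zeta)(L_{k+1}-L_{k+2})+\cO_{d,p}(1)
\]
slots.  Any phase takes at most $kJ_k=\cO_d(k^2\log h_k)$ slots.  Phase $p+1$
contributes $\cO_{d,p}(L_{p+2})$.  Since $k_*\le p+2+\log_2h_{p+2}$ by
\eqref{eq:h}, all later phases together contribute
$\cO_{d,p}(L_{p+3}^4)=o(L_{p+2})$.  Adding the last batch proves the batch bound.

\paragraph{Cost of a stage and its audit.}
Put $\bar K_m=(T/H)\wh\rho_m^{\,\zeta+2}r_m^{-\zeta}$.  This sequence is
nondecreasing, and
\begin{equation}
  K_m\le\bar K_m,\qquad H\bar K_mr_m^{-2}=T2^{-(\zeta+2)y_m}.
  \label{eq:Kbar}
\end{equation}
Let stage $m$ be active.  Then $0<y_{m-1}\le y_j\le h$, so $s\le y_{m-1}$ and
\begin{equation}
  r'_m\le\wh\rho_{m-1}\le r_m\le r_{m-1}\le r_j
  \le2^h\wh\rho_j\le2^h\wh\rho_{m-1}.
  \label{eq:scales}
\end{equation}
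For a function $f\ge0$ on $\A_{m-1}^+$, write
$\|f\|^2=\bar K_{m-1}^{-1}\sum_Qf(Q)^2$.  Charge $f(Q)$ for each play that stage
$m$ or its audit makes in $Q$.  We claim that
\begin{equation}
  \text{total charge}\le3Th^{-4}2^{-y_j}\|f\|.
  \label{eq:charge}
\end{equation}
By Cauchy--Schwarz, \eqref{eq:Kbar} and the choice of $s$, the stage itself is
charged at most
\[
  n_m2^{ds}\bar K_{m-1}\|f\|
  \le2h^3T\,2^{(d+2)s-(\zeta+2)y_{m-1}}\|f\|
  \le2Th^{-4}2^{-y_j}\|f\|.
\]
For the audit, let $\sigma=r_{m-1}/r'_m\le2^{h+1}$, so that
$M\le2^{-h^2}\sigma^d\bar K_{m-1}$.  A round $i<k-1$ is played only if
$|P_i|\ge2$.  In that case \eqref{eq:h} gives
$|P_i|/M\le2^{1-h_{i+1}^2}\le h_i^{-12}/4$.  Therefore
\[
  \sum_in'_i\sqrt{|P_i|/M}
  \le\frac H{(r'_m)^2}\left(2h_{k-1}^5+\sum_i\frac1{h_i}\right)
  \le\frac{2^hH}{(r'_m)^2}.
\]
Each cube of $\A_{m-1}^+$ contains at most $\sigma^d$ points of $P_i$, so round
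$i$ is charged at most $n'_i(|P_i|\sigma^d\bar K_{m-1})^{1/2}\|f\|$.  The whole
audit is thus charged at most
\[
  2^{h-h^2/2}\sigma^{d+2}H\bar K_{m-1}r_{m-1}^{-2}\|f\|
  \le2^{h-h^2/2+(d+2)(h+1)}T\|f\|
  \le Th^{-4}2^{-h}\|f\|,
\]
because $h\ge100(d+2)$.  This proves \eqref{eq:charge}.

By \eqref{eq:h} and \eqref{eq:stages}, the factors $3h^{-4}$ sum to at most
$1/50$ over all stages.  Taking $f=1$, we see that stages and audits request at
most $T/50$ plays in total.  In particular $|\A_m|\le T$ and $M\le T$.  Since
$2^{-h_1^2}T<1$, phase $1$ has no leaders, and every audit is down to one arm
after round $i=1$ at the latest.  So the algorithm is well defined.

\paragraph{Concentration at a variable level.}
Let $\mu_m^\star$ be the maximum of $\mu$ over the cubes of $\A_m^+$.  For an
active stage $m$, choose before sampling a cube $Q_m^\circ\in\A_m$ on which $\mu$
attains $\mu_{m-1}^\star$.  The \emph{error} of an average is the average minus
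the mean of the arm played.  Write $\eta(Q)$ for the error of $\wh\mu_m(Q)$.  Let
$\xi_m$ be the least $u\ge1$ with the following properties.
\begin{enumerate}[(a)]
\item $\eta(Q_m^\circ)\ge-ur_m$, and the mean of $\eta$ over any $q_m+1$ cubes of
$\A_m$ is at most $ur_m$.
\item $\sum_{Q\in\A_m}(\eta(Q)-ur_m)_+^2\le2^{-h^2}|\A_m|r_m^2$.
\item In each audit round $i$ that is played, a prescribed best arm of $P_i$ has
error at least $-ur'_m/h_i$, and the mean error over any $|P_{i-1}|$ arms of
$P_i$ is at most $ur'_m/h_i$.
\end{enumerate}
For an idle stage put $\xi_m=1$.

Fix $u\ge1$, put $\pi_i=\exp(-Hh_i^3u^2/2)$, and condition on the history before
the relevant slot.  The first part of (a) fails with probability at most $\pi_k$.
With $\nu=q_m+1$, the second part fails with probability at most
\[
  \binom{|\A_m|}{\nu}\pi_k^\nu\le\bigl(e2^{h^2}\pi_k\bigr)^\nu\le e2^{h^2}\pi_k.
\]
The same two bounds hold for round $i$ in (c), with $h_i$ and $\pi_i$.  Moreover,
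\[
  \E(\eta(Q)-ur_m)_+^2\le\int_0^\infty2t\,e^{-n_m(ur_m+t)^2/2}\,dt
  \le\frac{2\pi_k}{n_m}\le r_m^2\pi_k,
\]
so (b) fails with probability at most $2^{h^2}\pi_k$ by Markov's inequality.
Altogether,
\begin{equation}
  \Pr(\xi_m>u\mid\text{history before stage }m)
  \le\sum_{i\le k}3e\,2^{h_i^2}\pi_i\le e^{-Hh^2u^2}.
  \label{eq:tail}
\end{equation}
Define
\[
  Z:=\sum_m\xi_mr_m\one\{\xi_m>1\},
\]
so that $\xi_mr_m\le r_m+Z$ for all $m$.  No good event is assumed below.

\paragraph{Invariants of certified states.}
Let stage $m$ be active, and abbreviate $\xi=\xi_m$, $r=r_m$, $r'=r'_m$.  The
$q_m+1$ highest-ranked cubes survive, so (a) gives
\begin{equation}
  \wh\mu_m(Q_m^\circ)\ge\mu_{m-1}^\star-2\xi r,
  \qquad \mu_m^\star\ge\theta_m-\xi r.
  \label{eq:quantile}
\end{equation}
If $Q_m^\circ$ survives, then $\mu_m^\star=\mu_{m-1}^\star$.  Otherwise
$\theta_m>\wh\mu_m(Q_m^\circ)+3r$, and
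$\mu_m^\star\ge\mu_{m-1}^\star-3(\xi-1)r$.  Hence, for every state,
\begin{equation}
  \mu^\star-\mu_m^\star\le3\sum_{i\le m}(\xi_i-1)r_i\le3Z.
  \label{eq:loss}
\end{equation}

If an audit round drops the prescribed best arm of $P_i$, every retained arm has
at least as large an average.  By (c), it follows that
$\max_{P_{i-1}}\mu\ge\max_{P_i}\mu-2\xi r'/h_i$ in every round.  In the last
round, $b_m\ge\max_{P_i}\mu-\xi r'/h_i$.  Passing from the leaders to $P_{k-1}$
loses at most $r'/2$.  By \eqref{eq:h}, a completed audit therefore satisfies
\begin{equation}
  \mu(\wh x_m)\ge b_m-\xi r',\qquad\text{and}\qquad
  b_m\ge\mu_{m-1}^\star-\xi r'\ \text{ if $Q_m^\circ$ is a leader}.
  \label{eq:audit}
\end{equation}

Suppose that stage $m$ is accepted.  Then
\begin{equation}
  \theta_m\ge\mu_{m-1}^\star-4\xi r.
  \label{eq:threshold}
\end{equation}
Indeed, if $Q_m^\circ$ is a leader, use $\theta_m\ge b_m-3r$ and
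\eqref{eq:audit}.  If it is not, use $\theta_m\ge\wh\mu_m(Q_m^\circ)$ and
\eqref{eq:quantile}.  Put $\Delta(Q)=\max_{x\in Q}\Delta_x$ and
$g_m(Q)=(\eta(Q)-\xi r)_+$.  On a surviving cube $Q$ we have
$\mu\ge\theta_m-3r-\eta(Q)-r/2$.  Together with \eqref{eq:threshold}, (b), and
$|\A_m|\le2^{dh}K_{m-1}$, this gives
\begin{equation}
\begin{gathered}
  \Delta(Q)\le\mu^\star-\mu_{m-1}^\star+9\xi r+g_m(Q)\le9r+12Z+g_m(Q)
  \qquad(Q\in\A_m^+),\\
  \sum_{Q\in\A_m}g_m(Q)^2\le2^{-h^2/2}K_{m-1}r^2 .
\end{gathered}
  \label{eq:gap}
\end{equation}

We now claim that
\begin{equation}
  \min\{r_m,\wh\rho_m\}\le2\rho+Z\qquad\text{for every certified state }m.
  \label{eq:certified}
\end{equation}
If $\xi_i>1$ for some $i\le m$, then $r_m\le r_i\le Z$.  Otherwise, consider an
active stage $i\le m$.  By \eqref{eq:loss} and \eqref{eq:gap}, each survivor with
$g_i(Q)\le r_i$ lies in $S(10r_i)$, and there are at most $K_{i-1}/2$ other
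survivors.  Thus $K_i\le N_{r_i}+K_{i-1}/2$.  Starting from $K_0=N_1$, induction
gives $K_ir_i^\zeta\le2\max_{i'\le i}N_{r_{i'}}r_{i'}^\zeta$.  So
$\wh\rho_m\le2(HN_{r_i}r_i^\zeta/T)^{1/(\zeta+2)}$ for some $i\le m$.  As
$r_m\le r_i$, the claim follows.

\paragraph{Regret of the stages and audits.}
Let stage $m$ be active.  It need not be accepted, but its reference state $j$ is
certified.  Take $f(Q)=\Delta(Q)$ on $\A_{m-1}^+$.  If no stage up to $j$ was
active, then $\|f\|\le1=r_j$.  Otherwise apply \eqref{eq:gap} to the last active
stage $i\le j$, whose phase parameter is at least $h$.  By \eqref{eq:scales},
each cube of $\A_i^+=\A_j^+$ contains at most $2^{dh}$ cubes of $\A_{m-1}^+$.
The triangle inequality gives
\[
  \|f\|\le9r_j+12Z
  +\left(\frac{2^{dh-h^2/2}K_{i-1}}{\bar K_{m-1}}\right)^{1/2}r_j
  \le10r_j+12Z.
\]
Since $y_j>0$, \eqref{eq:certified} shows that
\begin{equation}
  2^{-y_j}r_j=\wh\rho_j\le2\rho+Z.
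  \label{eq:reference}
\end{equation}
Summing \eqref{eq:charge}, the regret before the last batch is at most
$\frac T{50}(20\rho+22Z)\le T(\rho+Z)$.

\paragraph{The two kinds of last batch.}
Suppose first that stage $m$ is rejected.  If $Q_m^\circ$ is a leader, then
$\mu(\wh x_m)\ge\mu_{m-1}^\star-2\xi_mr'_m$ by \eqref{eq:audit}.  If it is not,
then \eqref{eq:quantile} and \eqref{eq:audit} give
\[
  \mu(\wh x_m)\ge\theta_m+3r_m-\xi_mr_m\ge\mu_{m-1}^\star-3(\xi_m-1)r_m.
\]
State $m-1$ is certified and $y_{m-1}>0$.  In both cases, \eqref{eq:loss} and
\eqref{eq:certified} yield
$\Delta_{\wh x_m}\le2\wh\rho_{m-1}+6Z\le4\rho+8Z$.

Suppose instead that Cleanup is reached, in state $m$.  This state is certified
and $y_m<h_*$, so $r_m\le2^{h_*}(2\rho+Z)$.  By (a), \eqref{eq:loss} and
\eqref{eq:threshold}, the arms of the cycle have mean gap at most $5r_m+8Z$.
This also holds if no stage was active, since then $r_m=1$.  The cycle has length
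at most $T$.  Completing its last pass, we bound the Cleanup regret by
$2T(5r_m+8Z)$.

\paragraph{Summation and the self-bounding step.}
On every run we have obtained
\[
  R(T)\le2^{h_*+5}\,T(\rho+Z).
\]
By \eqref{eq:stages} and \eqref{eq:tail},
$\Pr(Z>0)\le\sum_{k\le k_*}h_k^3e^{-Hh_k^2}\le e^{-H}$, which is the second part
of \eqref{eq:main-rho}.  Integrating \eqref{eq:tail} bounds the conditional mean
of $\xi_m\one\{\xi_m>1\}$ by $2e^{-h^2}$.  In particular $\E Z<\infty$.  The edge
$r_m$ is known before stage $m$ is played, and $r_m\le2^h(2\rho+Z)$ for active
stages by \eqref{eq:scales} and \eqref{eq:reference}.  Hence
\[
  \E Z\le\E\sum_{m\text{ active}}2e^{-h^2}r_m
  \le(2\rho+\E Z)\sum_{k\le k_*}2h_k^3\,2^{h_k}e^{-h_k^2}
  \le\frac{2\rho+\E Z}3 .
\]
Thus $\E Z\le\rho$, and the first part of \eqref{eq:main-rho} follows.
\end{proof}

\section{Matching lower bounds}

Lower bounds for adaptive grids appear in \cite{gao2019,feng2022blin}, and the
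role of iterated logarithms in few-round best-arm search is known from
\cite{agarwal2017}.  The next proof combines a delay of the latter kind with the
cost of locating a $z$-dimensional set inside a $d$-dimensional cube.

\begin{theorem}[Batch lower bound to every order]
\label{thm:lower}
Fix $d,p\ge1$, let $T$ be large in terms of $d$ and $p$, and let
$z\in[1/L_2,d]$.  Suppose that a policy, which may know $z$, satisfies
\[
  \E[R(T)]\le\bar R:=L_p\,T^{\frac{z+1}{z+2}}
  \qquad\text{on }\cM(z,161^d).
\]
Then on some instance of this class it uses at least $\cB_p(z)-\cO_{d,p}(1)$
batches with probability at least $1/2$.
\end{theorem}

\begin{proof}
We draw the instance from a random tree of cubes and prove two estimates.  The
first says that a short batch cannot advance far down the tree.  The second says
that the batches following an unexplored level must be short, because that level
could hide a better arm.  Alternating the two reverses the recursion of
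Theorem~\ref{thm:upper}.  Implied constants depend only on $d$ and $p$, and all
estimates are uniform in $z$.

\paragraph{The instances.}
In this section put $K_\ell=2^{d\lfloor z\ell/d\rfloor}$, so that
$2^{z\ell-d}\le K_\ell\le2^{z\ell}$.  Define families $\cQ_\ell$ of $K_\ell$
dyadic cubes of edge $2^{-\ell}$, starting with $\cQ_0=\{\A\}$.  If
$K_{\ell+1}=2^dK_\ell$, keep all children of each cube of $\cQ_\ell$.  If
$K_{\ell+1}=K_\ell$, keep one child of each, chosen uniformly and independently.
Let $\omega$ be the resulting tree and $F_\ell$ the union of $\cQ_\ell$.  Set
\[
  \mu_\omega=\frac12\sum_{\ell\ge0}f_\ell,\qquad
  f_\ell(x)=\min\bigl\{2^{-\ell},\,(2^{1-\ell}-\dist(x,F_\ell))_+\bigr\}.
\]
If $f_{\ell+1}(x)>0$, then $f_\ell(x)=2^{-\ell}$.  So at each point at most one
$f_\ell$ lies strictly between $0$ and $2^{-\ell}$.  Along a segment, the other
terms have derivative zero almost everywhere.  Hence $\mu_\omega$ is
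$\frac12$-Lipschitz.  It attains its maximum $1$ on $\bigcap_\ell F_\ell$.

An arm with $\dist(x,F_\ell)\ge2^{1-\ell}$ has gap at least $2^{-\ell}$.  For
$r<1/16$, choose $\ell$ with $16r<2^{-\ell}\le32r$.  Then $S(16r)$ is covered by
$K_\ell$ cubes of edge $160r$, and
\begin{equation}
  N_r\le161^dK_\ell\le161^dr^{-z}.
  \label{eq:zoom}
\end{equation}
For $r\ge1/16$ we have $N_r\le17^d$.  Thus $\mu_\omega\in\cM(z,161^d)$.

For a dyadic cube $Q$ of edge $r=2^{-\ell}$, let $U_Q=\{x:\dist(x,Q)<2r\}$.  Put
$D=9^d$.  Among the sets $U_Q$ of one level, at most $D$ contain a given point,
and at most $D$ meet a given one.  For $Q\in\cQ_\ell$, select
$x_Q\in Q\cap\bigcap_iF_i$ and define the alternative
\[
  \mu_{\omega,Q}(x)=\max\{\mu_\omega(x),\,1+r-\|x-x_Q\|_\infty\}.
\]
Since $\mu_\omega(x)\ge1-\|x-x_Q\|_\infty/2$, the two functions differ by at most
$r$ and coincide outside $U_Q$.  The gap of $x$ under the alternative is
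\begin{equation}
  \min\{r+1-\mu_\omega(x),\,\|x-x_Q\|_\infty\}\ge1-\mu_\omega(x).
  \label{eq:alt-gap}
\end{equation}
Hence $\mu_{\omega,Q}\in\cM(z,161^d)$, and its gaps outside $U_Q$ are at least $r$.

Finally, draw a path $Q_0\supset Q_1\supset\cdots$ in $\omega$ by moving to a
uniformly chosen retained child at each level.  Given $\omega$, the cube $Q_\ell$
is uniform in $\cQ_\ell$.  We write $\Pr$ for the joint law of $\omega$, the path
and the run on $\mu_\omega$, the last two being independent given $\omega$.

\paragraph{Change of measure.}
Let $t_m$ be the end of batch $m$, with $t_0=0$ and $t_m=T$ after the last batch.
Let $\cF_m$ be generated by the seed and the first $m$ batches.  The arms and the
end of batch $m+1$ are $\cF_m$-measurable.  For a cube $Q$ of edge $r$, let
$G_m(Q)$ be the event that the first $m$ batches contain at most $r^{-2}$ plays
in $U_Q$.

Suppose that $\mu$ and $\mu'$ coincide outside $U_Q$ and differ by at most $r$.
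Let $\Lambda=d\Pr_{\mu'}/d\Pr_\mu$ on $\cF_m$ and
$V=\sum_{t\le t_m}(\mu'-\mu)(x_t)^2$.  Then $\Lambda^2e^{-V}$ is the likelihood
ratio of $2\mu'-\mu$ to $\mu$, so it has mean one under $\mu$.  On $G_m(Q)$ we
have $V\le1$.  This, and the same argument with $\mu$ and $\mu'$ exchanged, give
\begin{equation}
  \E_\mu[\one_{G_m(Q)}\Lambda^2]\le e,\qquad
  \E_\mu[\one_{G_m(Q)}\Lambda^{-1}]\le e.
  \label{eq:moments}
\end{equation}
By Cauchy--Schwarz,
\begin{equation}
  \Pr_{\mu'}(\cE)^2\le e\,\Pr_\mu(\cE)
  \qquad\text{whenever }\cE\in\cF_m\text{ and }\cE\subseteq G_m(Q).
  \label{eq:transfer}
\end{equation}

\paragraph{Progress in one batch.}
For $\ell'\ge\ell$ and an integer $s\le T$, we claim that
\begin{equation}
  \Pr\bigl(G_m(Q_\ell),\ t_{m+1}\le s,\ G_{m+1}(Q_{\ell'})^c\bigr)^2
  \le\frac{eDs\,4^{-\ell'}}{K_\ell\,2^{d(\ell'-\ell)}}.
  \label{eq:progress}
\end{equation}
Obtain $\omega'$ from $\omega$ by redrawing all choices below $Q_\ell$.  Given
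$\cQ_0,\dots,\cQ_\ell$, the law of $\omega'$ does not depend on $Q_\ell$.  The
path below $Q_\ell$ comes from the discarded choices, and each of its steps is
uniform among $2^d$ children.  Given $\omega'$, the cube $Q_{\ell'}$ is therefore
uniform among the $K_\ell2^{d(\ell'-\ell)}$ dyadic cubes of its level inside
$F_\ell$.

The event in \eqref{eq:progress} requires more than $4^{\ell'}$ of the first $s$
plays to lie in $U_{Q_{\ell'}}$.  If the policy is run on $\mu_{\omega'}$,
Markov's inequality bounds its probability by
$Ds4^{-\ell'}/(K_\ell2^{d(\ell'-\ell)})$.  The functions $\mu_\omega$ and
$\mu_{\omega'}$ coincide outside $U_{Q_\ell}$ and differ by at most $2^{-\ell}$.
For fixed trees and path, the event belongs to $\cF_m$.  Now
\eqref{eq:transfer} and Jensen's inequality give \eqref{eq:progress}.

\paragraph{A deadline for the next $\lambda$ batches.}
Fix a level $\ell$ and write $r=2^{-\ell}$, $K=K_\ell$.  For an integer
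$1\le s\le T$ and $\delta\in(0,1)$, put
\[
  v=\frac{sr^2}K,\qquad w_1=\frac e\delta,\qquad
  w_{i+1}=\frac{w_i^2}\delta\exp\left(\frac{Dvw_i}\delta\right).
\]
We claim that if $Dw_\lambda\le\delta K$, then
\begin{equation}
  \Pr\bigl(G_m(Q_\ell),\ t_{m+\lambda}\ge s\bigr)^2
  \le e\left(\frac{2\bar R}{sr}+3\lambda\delta\right).
  \label{eq:deadline}
\end{equation}
It is enough to prove this for fixed $\omega$.  Expectations below are under
$\mu_\omega$, and sums run over $Q\in\cQ_\ell$.  Stop the run at time $s$,
replacing every $t_i$ by $\min\{t_i,s\}$.  This can only enlarge $G_m(Q)$.  It
preserves the regret bound and the event $\cE=\{t_{m+\lambda}\ge s\}$.  Let
$\Lambda_i(Q)$ be the likelihood ratio of $\mu_{\omega,Q}$ to $\mu_\omega$ on
$\cF_{m+i-1}$, and put
\[
  X=\frac1K\sum_Q\one_{G_m(Q)}\Lambda_1(Q).
\]
For $1\le i\le\lambda$ we construct $\cF_{m+i-1}$-measurable weights such that
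\begin{equation}
  0\le W_i(Q)\le\min\{w_i,\Lambda_i(Q)\},\qquad
  \E\Bigl|\frac1K\sum_QW_i(Q)-X\Bigr|\le(3i-2)\delta.
  \label{eq:weights}
\end{equation}
Capping a variable $Y\ge0$ at $w$ changes it by at most $\E[Y^2]/w$ in mean.  By
\eqref{eq:moments}, we may take $W_1(Q)=\min\{w_1,\one_{G_m(Q)}\Lambda_1(Q)\}$.
We pass from $W_i$ to $W_{i+1}$ by three operations.  Each changes the average
weight by at most $\delta$ in mean absolute value.

First, set the weight of $Q$ to zero if batch $m+i$ has more than
$Dvw_i/(\delta r^2)$ plays in $U_Q$.  This is decided by $\cF_{m+i-1}$.  The
batch has at most $s$ plays, so at most $\delta K/w_i$ cubes are affected.

Second, multiply the weight of $Q$ by $\Lambda_{i+1}(Q)/\Lambda_i(Q)$.  Given
$\cF_{m+i-1}$, this preserves its mean, and the product has second moment at most
$w_i^2\exp(Dvw_i/\delta)=\delta w_{i+1}$.  Products belonging to disjoint sets
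$U_Q$ are conditionally independent.  Their average therefore has conditional
variance at most $D\delta w_{i+1}/K\le\delta^2$.

Third, cap each weight at $w_{i+1}$.  By the second-moment bound just obtained,
this costs at most $\delta$.  Thus \eqref{eq:weights} holds.

On $\cE$, all $s$ plays are determined by $\cF_{m+\lambda-1}$.  Let
$\cE_Q\in\cF_{m+\lambda-1}$ be the event that $\cE$ occurs and at most $s/2$ plays
lie in $U_Q$.  Under $\mu_{\omega,Q}$ it entails regret at least $sr/2$, so
$\E[\one_{\cE_Q}\Lambda_\lambda(Q)]\le2\bar R/(sr)$.  On $\cE$, the event $\cE_Q$
fails for at most $2D$ cubes.  By \eqref{eq:weights},
\[
  \E[\one_\cE X]\le\frac{2\bar R}{sr}+\frac{2Dw_\lambda}K+(3\lambda-2)\delta
  \le\frac{2\bar R}{sr}+3\lambda\delta.
\]
Finally, Cauchy--Schwarz and \eqref{eq:moments} give
\[
  \Bigl(\frac1K\sum_Q\E[\one_\cE\one_{G_m(Q)}]\Bigr)^2
  \le\E[\one_\cE X]\cdot\frac1K\sum_Q\E[\one_{G_m(Q)}\Lambda_1(Q)^{-1}]
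  \le e\,\E[\one_\cE X],
\]
which proves \eqref{eq:deadline}.

\paragraph{Choice of parameters.}
Let $\ell_*=(\log_2T)/(z+2)$, so that $\bar R=L_pT2^{-\ell_*}$.  Call
$y=\ell_*-\ell$ the \emph{height} of level $\ell$, and write $G_m[y]$ for
$G_m(Q_\ell)$.  Fix $k\le p$.  For heights $3\log_2L_k\le y\le L_1/(2d+4)$, use
\[
  \delta=L_k^{-2},\qquad s(y)=\lceil L_k^3T2^{-y}\rceil\le T.
\]
Then $2\bar R/(sr)\le2L_k^{-2}$ and $v\le2^{d+1}L_k^32^{(z+1)y}$.  Since
$\ell\ge\ell_*/2$ and $z\ge1/L_2$, we also have $\log K_\ell=\Omega(L_1/L_2)$.
Hence $Dw_1\le\delta K_\ell$.

Suppose in addition that $y\le L_k/(2d+4)$.  We show by induction that
$\log w_i\le L_{k-i+1}^{2/3}$ for $i\le k$.  This is clear for $i=1$.  If it
holds for some $i<k$, then $w_i/\delta=L_{k-i}^{o(1)}$ and
$v\le2^{d+1}L_k^3L_{k-1}^{1/2}\le L_{k-i}^{1/2+o(1)}$.  So
$\log w_{i+1}\le L_{k-i}^{1/2+o(1)}$, as required.  In particular
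$\log w_k\le L_1^{2/3}$, and $Dw_k\le\delta K_\ell$.

Inequality \eqref{eq:deadline} now gives
\begin{equation}
  \Pr\bigl(G_m[y],\ t_{m+\lambda}\ge s(y)\bigr)=\cO(1/L_k)
  \label{eq:deadline2}
\end{equation}
for $\lambda=1$, and also for $\lambda=k$ when $y\le L_k/(2d+4)$.  For $y'\le y$,
inequality \eqref{eq:progress} becomes
\begin{equation}
  \Pr\bigl(G_m[y],\ t_{m+1}\le s(y''),\ G_{m+1}[y']^c\bigr)^2
  =\cO\bigl(L_k^3\,2^{(d+2)y'-(d-z)y-y''}\bigr).
  \label{eq:progress2}
\end{equation}

\paragraph{Descent with lag $\lambda$.}
Take a height $y_0$ and a lag $\lambda\in\{1,k\}$ to which \eqref{eq:deadline2}
applies.  Put $y_i=y_0$ for $i<0$.  As long as $y_i\ge10(d+2)\log_2L_k$, let
$y_{i+1}$ be the largest height with
\[
  (d+2)y_{i+1}\le(d-z)y_i+y_{i+1-\lambda}-5\log_2L_k.
\]
This rule is monotone in both arguments and $y_1\le y_0$, so the sequence is
nonincreasing.  It follows that
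\begin{equation}
  \frac{y_i}{2d+4}\le y_{i+1}\le\frac{d+1}{d+2}\,y_{i+1-\lambda}.
  \label{eq:ratio}
\end{equation}
With $c=5\log_2L_k+d+2$, maximality of $y_{i+1}$ gives
$(d+2)(y_{i+1}+c)\ge(d-z)(y_i+c)+(y_{i+1-\lambda}+c)$.  By induction from
$i=1-\lambda$ and \eqref{eq:root},
\begin{equation}
  y_i+c\ge y_0\,a_\lambda(z)^{i+\lambda-1}.
  \label{eq:slow}
\end{equation}

Suppose that $G_m[y_0],\dots,G_{m+i}[y_i]$ all occur, and let
$j=\max\{0,i+1-\lambda\}$.  By \eqref{eq:deadline2}, outside an event of
probability $\cO(1/L_k)$ we have
\begin{equation}
  t_{m+i+1}\le t_{m+j+\lambda}<s(y_j)\le T.
  \label{eq:not-over}
\end{equation}
Then \eqref{eq:progress2}, with $y''=y_j=y_{i+1-\lambda}$, shows that
$G_{m+i+1}[y_{i+1}]$ occurs outside a further event of probability $\cO(1/L_k)$.
Each step of the descent thus accounts for one more batch that ends before $T$.

\paragraph{Counting the steps.}
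Start with $m=0$ and the largest height not exceeding $L_1/(2d+4)$.  The event
$G_0$ is certain.  We treat $k=1,\dots,p$ in turn, each time starting from a
height of order $L_k$.

First descend with lag $1$ until the height is at most $L_k/(2d+4)$.  By
\eqref{eq:ratio}, this takes $\cO(1)$ steps, and the height remains of order
$L_k$.  From there, start a descent with lag $k$ and continue until it stops.  By
\eqref{eq:ratio}, it takes $\cO(L_{k+1})$ steps and stops at a height of order
$L_{k+1}$.  By \eqref{eq:slow}, its number of steps is at least
\[
  \kappa_k(z)\log\frac{L_k}{L_{k+1}}-\cO(1)
  =\kappa_k(z)(L_{k+1}-L_{k+2})-\cO(1).
\]
In total there are at least $\cB_p(z)-\cO(1)$ steps.  The exceptional events have
total probability $\sum_{k\le p}\cO(L_{k+1}/L_k)=o(1)$.  Outside them,
\eqref{eq:not-over} shows that the number of batches exceeds the number of steps.
Averaging over $\omega$ produces the required instance.
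\end{proof}

\begin{corollary}[Sharp batch complexity]
\label{cor:sharp}
Fix $d$, $\zeta\in[0,d]$ and $A\ge c_d$.  Let $B^\star_\zeta(T)$ be the least $B$
for which one policy with at most $B$ batches has
$\E[R(T)]\le A\,C^{1/(z+2)}T^{(z+1)/(z+2)}$ on $\cM(z,C)$ for all
$z\in[\zeta,d]$ and $C\ge1$.  For every fixed $p$, as $T\to\infty$,
\[
  B^\star_\zeta(T)=\cB_p(\zeta)+\cO_{d,p}(L_{p+2}).
\]
In particular, when nothing is known about the zooming dimension,
\[
  B^\star_0(T)=B_0+\beta_d\log\log\log T+\cO_d(\log\log\log\log T),
\]
where
\[
  \beta_d=\left(\log\frac{2(d+2)}{d+\sqrt{d^2+4d+8}}\right)^{-1}
  -\left(\log\frac{d+2}{d+1}\right)^{-1}>0.
\]
Thus $B_0+\cO_d(1)$ batches are not enough to remove all logarithmic factors.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $H=1$.  For large $T$ we have
$161^dA\le L_p$, so Theorem~\ref{thm:lower} applies.  If $\zeta>0$, take
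$z=\zeta$.  If $\zeta=0$, take $z=1/L_2$.  Equation \eqref{eq:root} reads
$z=d-(d+2)a+a^{1-k}$, and the right side has derivative at most $-(d+2)$ in $a$.
Hence $0\le a_k(0)-a_k(z)\le z/(d+2)$, and
$\cB_p(1/L_2)=\cB_p(0)-\cO_{d,p}(1)$.  The last formula is the case $p=2$, with
$\beta_d=\kappa_2(0)-\kappa_1(0)$.
\end{proof}

\begin{remark}[Guarantees stated only through $d_z$ and $C_z$]
The proof of Theorem~\ref{thm:lower} uses the regret hypothesis only for the
alternatives $\mu_{\omega,Q}$ at levels $\ell\le\ell_*$.  By \eqref{eq:zoom} and
\eqref{eq:alt-gap}, these have $N_r\le161^dK_\ell$ when $16r\ge2^{-\ell}$, and
$N_r\le33^d$ otherwise.  So they have $d_z=0$ and
$\sqrt{C_zT}\le161^{d/2}T^{(z+1)/(z+2)}$.  The lower bound on $B_0^\star$
therefore applies to every policy that satisfies \eqref{eq:main}.
\end{remark}

\begin{remark}[The regret is optimal in both $T$ and $C$]
We include the standard single-bump argument (cf.\ \cite{ksu2019,bmss2011}).  Let
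$z\in[0,d]$, and let $C$ and $T$ be large in terms of $d$.  Build the tree with
$K_\ell$ equal to the largest power of $2^d$ not exceeding
$\min\{2^{d\ell},161^{-d}C2^{z\ell}\}$.  All the instances then lie in
$\cM(z,C)$.  Take the least $\ell$ with $K_\ell4^\ell\ge4DT$; it has
$K_\ell\ge8D$.  For any policy run on $\mu_\omega$, some $U_Q$ with
$Q\in\cQ_\ell$ receives at most $DT/K_\ell\le\frac14\min\{4^\ell,T/2\}$ plays in
expectation.  By Markov's inequality and \eqref{eq:transfer}, under
$\mu_{\omega,Q}$ it receives at most $T/2$ plays with probability at least
$9/(16e)$.  The expected regret is therefore
\[
  \Omega(T2^{-\ell})
  =\Omega_d\Bigl(\min\bigl\{C^{1/(z+2)}T^{\frac{z+1}{z+2}},\,
  T^{\frac{d+1}{d+2}}\bigr\}\Bigr),
\]
even with $T$ batches and known $(z,C)$.  By Theorem~\ref{thm:upper},
Algorithm~\ref{alg:main} with its default inputs attains this order for all such
$(z,C)$ at once.
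\end{remark}

\end{document}
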